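\documentclass[10pt, a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]

\begin{document}

\title{On the extendibility of Markov exchangeable sequences with many states: the limit profile of the de~Finetti error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In [Di Cecco, arXiv:0908.4158] the binary Markov exchangeable laws of length $n$ that extend to length $r$ are described by a decreasing sequence of polytopes. We consider $d$ states and ask how far, in total variation, an $r$--extendible law can be from all the infinitely extendible ones. If $d\to\infty$, $n\geq d^2$ and $r=\lceil nd^{\,c}\rceil$ with $c\geq0$ fixed, the largest distance tends to $\min\{1,e^{1-c}\}$. So, in this range, the length $r=n\,d^{\,1+\log(1/\varepsilon)+o(1)}$ is necessary and sufficient for a fixed accuracy $\varepsilon\in(0,1)$. If the number of states is unrestricted and $n\to\infty$, the largest distance tends to zero if, and only if, $r$ grows faster than every power of $n$.
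\end{abstract}

\section{\large Introduction}

A sequence $(X_1,\ldots,X_n)$ with values in a set $I$ of $d$ states is Markov exchangeable (ME) if the probability of a path depends only on its first state and its transition counts. It is $r$--extendible, or $\infty$--extendible, if it has the law of the first $n$ terms of an $I$--valued ME sequence of length $r$, or of infinite length. Under ordinary exchangeability a moderately long extension is almost as good as an infinite one. Diaconis and Freedman \cite{DFfinite} proved that an $r$--extendible exchangeable law is within $\min\{dn/r,\,n^2/(2r)\}$, in total variation, of a mixture of i.i.d.\ laws. A birthday argument of Freedman \cite{Freedman77} shows that the order $n^2/r$ cannot be improved.

In \cite{DFMC} the recurrent infinite ME processes are identified with the mixtures of recurrent Markov chains. Halberstam and Hutchcroft \cite{HH24} completed the description of the extremal processes without recurrence. For finite sequences, Zaman represented the extremal laws by urns \cite{Zaman84} and obtained an approximation by mixtures of Markov chains under the further assumption of stationarity \cite{Zaman86}. Pointwise domination by such mixtures is studied in \cite{BLN}. Di Cecco \cite{DiCecco} characterized the polytopes $\Gamma_r^{(n)}$ of the $r$--extendible binary ME laws, with no assumption of stationarity, and measured numerically how they shrink as $r$ grows. He left open the case of more than two states.

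We study the largest distance $\delta_d(n,r)$ from an $r$--extendible law on $d$ states to the $\infty$--extendible laws. For all $d\geq 2$ and $r\geq n$ we prove
\[
\delta_d(n,r)\leq 32\,(n/r)^{1/(5+\log d)} .
\]
Logarithms are natural. The small exponent is not a defect of the proof: we construct sequences showing that $1/\log d$ is asymptotically the right exponent, constant included. Precisely, put $L=\log\big(r/(nd)\big)$. If $d\to\infty$, $n\geq d^2$ and $1\leq L=o(d)$, then
\begin{equation}\label{eq: main}
\delta_d(n,r)=\exp\left\{-(1+o(1))\,\frac{L}{\log(d/L)}+o(1)\right\}.
\end{equation}
Thus, for polynomial ratios $r/n$ beyond $d$, multiplying the length of the extension by $d$ only divides the error by $e$. The same construction shows that no polynomial in $n$ can play, for all state spaces at once, the role that $n^2$ has under exchangeability. We know of no published bounds on $\delta_d(n,r)$ of this kind.

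The proofs rest on cut times, the times at which a path leaves for ever all the states it has visited. Their relevance to Markov exchangeability is known from \cite{JP}. Birth and death chains with few cut times were studied in \cite{JLP} and \cite{CFR}, and our example joins such a chain to Freedman's birthday argument. The idea of finding cut times as permanent drops of a supermartingale comes from \cite{BGS} and \cite{HH22}, and the criterion of \cite{HH22} already displays a reciprocal logarithm for each scale. We need a finite version of that argument with the exact constant. We also need a comparison between Zaman's urns and Markov chains that works from a non--stationary start and loses only the factor $d$ appearing in $L$.

In Section \ref{sec: def} we fix the setting. Section \ref{sec: upper} contains the upper bound. In Section \ref{sec: lower} we give the construction and derive \eqref{eq: main} with its consequences. Three estimates are proved in the appendices.

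\section{\large A general setting}\label{sec: def}

Let $|I|=d\geq2$. A word $(x_1,\ldots,x_r)$ has transition count matrix $N=\{n_{i,j}\}$, where $n_{i,j}$ is the number of $t<r$ with $(x_t,x_{t+1})=(i,j)$. The class $[x_1,N]$ consists of the words with the same first state and the same counts. They also share the last state and the number $m_i$ of occurrences of each state $i$. A law on $I^r$ is ME if it is constant on each class, that is, if it is a mixture of the uniform laws on the classes. Initial segments of ME sequences are ME, and an infinite sequence is called ME if all its initial segments are.

Adapting the notation of \cite{DiCecco}, for $n\leq r\leq\infty$ let $\Gamma_r^{(n)}$ be the convex set of the $r$--extendible laws on $I^n$. With $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$, define
\[
\delta_d(n,r)=\sup_{\mu\in\Gamma_r^{(n)}}\ \inf_{\nu\in\Gamma_\infty^{(n)}}\|\mu-\nu\| .
\]
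This is nonincreasing in $r$. We write $(m)_k=m(m-1)\cdots(m-k+1)$.

It is convenient to continue a finite word with an extra symbol $\dagger$. Accordingly $n_{i,\dagger}$ is 1 if $i$ is the last state and 0 otherwise, and
\begin{equation}\label{eq: sums}
\sum_{j\in I\cup\{\dagger\}}n_{i,j}=m_i,\qquad \sum_{j\in I}n_{j,i}\leq m_i,\qquad \sum_{i\in I}m_i=r .
\end{equation}
Attach to each state $i$ an urn with $n_{i,j}$ balls of colour $j$, for $j\in I\cup\{\dagger\}$. The following is the urn form of the BEST theorem (see also \cite[Theorem 2.2]{HH24}).

\begin{thm}[\cite{Zaman84}]\label{thm: urns}
Let $X$ be uniform on $[x_1,N]$. Condition on the symbol $e(i)$ that follows the last occurrence of $i$, for every $i$ with $m_i>0$, and reserve a ball of colour $e(i)$ in urn $i$. Then $X$ moves by drawing, uniformly and without replacement, an unreserved ball from the urn of its current state. It uses the reserved ball when no other is left.
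\end{thm}

Call an infinite sequence \emph{elementary} if, for some nonempty $R\subseteq I$, it consists of a fixed word in $I\setminus R$, possibly empty, followed by a homogeneous Markov chain on $R$ with a fixed first state. The classification of the extremal ME processes gives the following for finite $I$.

\begin{thm}[{\cite{DFMC}, \cite[Corollary 1.5]{HH24}}]\label{thm: infinite}
The law of an infinite ME sequence on $I$ is a mixture of laws of elementary sequences.
\end{thm}

An elementary sequence need not be ME, but this does no harm in an approximation.

\begin{prop}\label{prop: sym}
Let $\mu$ be an ME law on $I^n$, and let $\nu$ be the law of the first $n$ terms of a mixture of elementary sequences. Then $\mu$ is within $\|\mu-\nu\|$ of $\Gamma_\infty^{(n)}$.
\end{prop}
\begin{proof}
Let $S$ average a law on $I^n$ over each class. It is linear, fixes $\mu$ and does not increase distances. So it suffices to show that $S\nu\in\Gamma_\infty^{(n)}$ for a single elementary sequence, made of a word $w$ and a chain $Y$. We may cut $w$ to length at most $n$, and suppose it nonempty. Let $w'$ be uniform on the class of $w$ and independent of $Y$.

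Consider a word equivalent to $w'y$, where $y$ is a nonempty word in $R$. It has no transition leaving $R$ and exactly one entering $R$. So it is of the form $w''y'$, with $w''$ equivalent to $w$ and $y'$ equivalent to $y$. Hence $w'Y$ is an infinite ME sequence. Its first $n$ terms are in the same class as those of $wY$, so they have law $S\nu$.
\end{proof}

In particular, a word that misses a state can be continued by repeating that state for ever. Therefore
\begin{equation}\label{eq: spare}
\delta_d(n,r)=0\qquad\mbox{if } d>n .
\end{equation}
The proposition also accounts for the fact, noticed in \cite{DiCecco}, that every binary ME law of length 3 is extendible: each binary word of length 3 begins a deterministic elementary sequence.

\section{\large Approximation by $\infty$--extendible sequences}\label{sec: upper}

\begin{thm}\label{thm: upper}
For all $d\geq2$, $r\geq n\geq1$, $0<\theta\leq1/32$ and $0<\lambda\leq1/2$,
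\begin{equation}\label{eq: upper}
\delta_d(n,r)\leq 25\,\theta+\left(\frac{dn}{\theta^3r}\right)^{\lambda}\exp\left\{5\lambda d\,e^{-1/\lambda}\right\}.
\end{equation}
In particular $\delta_d(n,r)\leq32\,(n/r)^{1/(5+\log d)}$.
\end{thm}

We shall define a potential on the states and show that the urn process is close to a Markov chain once the potential is small. We then wait for a cut time of that chain. Propositions \ref{prop: compare} and \ref{prop: robust} are proved in Appendices A and B.

\subsection{\textmd{Urns and Markov chains}}

Fix $\theta\in(0,1/32]$ and put $\alpha=1-\theta/n$. To a class $[x,N]$ we associate the Markov chain $Y$ that starts at $x$, moves from $i$ to $j\in I$ with probability $\alpha n_{i,j}/m_i$, and otherwise is absorbed at $\dagger$. It visits only states with $m_i>0$. All functions on $I$ are taken to vanish at $\dagger$. Define
\begin{equation}\label{eq: Delta}
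\Delta f(i)=m_if(i)-\alpha\sum_{j\in I}n_{i,j}f(j)=\sum_{j\in I\cup\{\dagger\}}n_{i,j}\big(f(i)-\alpha f(j)\big).
\end{equation}
Let $U\subseteq I$ be a set of states with $m_i>0$. Let $g$ be the inverse of the $U\times U$ submatrix of $\Delta$, extended by zero outside $U\times U$, and put $v(i)=\sum_jg(i,j)$. Then $m_jg(i,j)$ is the mean number of visits to $j$ that the chain started at $i$ makes before leaving $U$. Thus $v$ is the mean of the sum, over the urns of $U$, of the fraction of balls used.

\begin{prop}\label{prop: compare}
Let $X$ be uniform on a class $[x,N]$ of any length, continued by $\dagger$. Suppose $x\in U$ and $v\leq1/16$ on $U$. Then the distance between the laws of $(X_1,\ldots,X_n)$ and $(Y_1,\ldots,Y_n)$ is at most
\[
8\sqrt{v(x)}+2v(x)+P(Y\mbox{ visits }I\setminus U)+\theta .
\]
\end{prop}

The number of colours in the urns does not appear in this bound. This is what gives the right power of $d$ in \eqref{eq: upper}.

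Now let $X$ be uniform on a class of length $r\geq n$ in which all the states occur. The \emph{potential} is the positive function $h$ solving $\Delta h=1$ on $I$. Summing over $I$ and using \eqref{eq: sums} we get $d\geq(1-\alpha)\sum_jm_jh(j)$, so
\begin{equation}\label{eq: min h}
\min_I h\leq\frac{dn}{\theta r}.
\end{equation}
For the rest of the section put
\[
u=\min\{h,\theta\},\qquad U=\{i\in I\,:\,h(i)<\theta\}.
\]
Then $\Delta u\geq1$ on $U$. Let $\Delta_t$ be the operator \eqref{eq: Delta} of the remaining word $(X_t,\ldots,X_r)$. It is determined by $X_1,\ldots,X_t$. Outside $U$ the function $u$ is maximal, so $\Delta_tu\geq0$ there. The urns outside $U$ may be largely emptied, but the inequality on $U$ survives.

\begin{prop}\label{prop: robust}
Let $\zeta$ be the first $t\leq n$ such that $\Delta_tu(i)<1/2$ for some $i\in U$, with $\zeta=\infty$ if there is none. Then $P(\zeta\leq n)\leq11\,\theta$.
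\end{prop}

\subsection{\textmd{Cut times}}

Consider any Markov chain $Y$ on a subset of $I\cup\{\dagger\}$ which is a.s.\ absorbed at $\dagger$ and for which $u$ is superharmonic. Let $Y_1\in I$ be fixed, let $b_0>u(Y_1)$ and put $u_*=\min_Iu>0$.

We define rounds $j=0,1,\ldots$ as follows. Given $b_j$, put $R_j=\{i\in I:u(i)<b_j\}$. Round $j$ \emph{begins} at the first visit to $R_j$. It is \emph{completed} at the first later visit to $I\setminus R_j$, if there is one. At that time we let $b_{j+1}$ be the least value of $u$ seen so far. A round that begins and is not completed gives a cut time.

\begin{prop}\label{prop: cut}
Let $F$ be the event that $b_j=u_*$ for some $j\geq1$. For $0<\lambda\leq1/2$,
\[
P(F)\leq(u_*/b_0)^\lambda\exp\left\{5\lambda d\,e^{-1/\lambda}\right\}.
\]
\end{prop}
\begin{proof}
Let $V_j$ be $(b_j/b_{j+1})^\lambda$ if round $j$ is completed, 0 if it begins and is not completed, and 1 if it never begins. Condition on the path up to the beginning of round $j$. Let $C$ be the event that the round is completed, and $q=1-P(C)$. The maximal inequality for the supermartingale $u(Y_t)$ gives $q>0$.

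For $y>0$ let $E_y$ be the event that during the round the chain visits a state of $I$ with $u\leq b_je^{-y}$. The same inequality gives $P(C\,|\,E_y)\leq e^{-y}$. Hence $q\geq(1-e^{-y})P(E_y)$, and
\[
P\big(C,\ \log(b_j/b_{j+1})\geq y\big)=P(C\cap E_y)\leq\min\left\{e^{-y},\ \frac{q}{e^y-1}\right\}.
\]
We use the first bound for $y\leq q$ and the second for $y>q$:
\begin{align*}
E[V_j]&=1-q+\int_0^\infty\lambda e^{\lambda y}P(C\cap E_y)\,dy\ \leq\ 1-q+\lambda q+\lambda q\int_q^\infty\frac{dy}{2\sinh(y/2)}\\
&=1-q+\lambda q\big(1+\log\coth(q/4)\big)\ \leq\ 1-q+\lambda q\big(1+\log(5/q)\big).
\end{align*}
Over $q>0$ the last expression is largest at $q=5e^{-1/\lambda}$, where it equals $1+5\lambda e^{-1/\lambda}$.

The sets $R_j$ decrease strictly, so at most $d$ rounds begin. By successive conditioning $E[V_0\cdots V_{d-1}]\leq(1+5\lambda e^{-1/\lambda})^d$. On $F$ the product equals $(b_0/u_*)^\lambda$, and Markov's inequality concludes.
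\end{proof}

\subsection{\textmd{The approximating sequence}}

\begin{proof}[Proof of Theorem \ref{thm: upper}]
By convexity we may take $X$ uniform on a class of length $r$. If a state does not occur in the class, the distance is zero by Proposition \ref{prop: sym}. So suppose that all the states occur. We may also suppose $dn<\theta^3r$, as otherwise \eqref{eq: upper} is trivial. By \eqref{eq: min h} there is a state $x_*$ with $u(x_*)=u_*\leq dn/(\theta r)<\theta^2$. Let $\sigma$ be the first $t$ with $u(X_t)<\theta^2$.

We build an infinite sequence $W$ whose law is a mixture of elementary laws. If $\sigma>n$, let $W$ be $X_1,\ldots,X_n$ followed by $x_*,x_*,\ldots$. If $\zeta\leq\sigma\leq n$, let $W$ be constant.

In the remaining case $\sigma\leq n$ and $\sigma<\zeta$. Condition on $X_1,\ldots,X_\sigma$. Then $(X_\sigma,\ldots,X_r)$ is uniform on its class. Let $Y$ be the chain associated to that class. We have $\Delta_\sigma u\geq1/2$ on $U$ and $\Delta_\sigma u\geq0$ elsewhere. So all the states of $U$ occur in the class, and $u$ is superharmonic for $Y$. Moreover the function $v$ of this class satisfies $v\leq2u\leq1/16$ on $U$, because $g\geq0$. In particular $v(X_\sigma)\leq2\theta^2$, and the maximal inequality gives $P(Y\mbox{ visits }I\setminus U)\leq\theta$. By Proposition \ref{prop: compare} we can couple $Y$ with $(X_\sigma,X_{\sigma+1},\ldots)$ so that their first $n$ terms agree, except with probability
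\[
8\sqrt2\,\theta+4\theta^2+2\theta\leq14\,\theta .
\]

Define the rounds of $Y$ with $b_0=\theta^2$. We obtain $W$ from the path $X_1,\ldots,X_{\sigma-1},Y_1,Y_2,\ldots$ according to three cases.
\begin{itemize}
\item If $F$ occurs, let $W$ be constant.
\item If $F$ does not occur and every round that begins is completed, the path avoids $x_*$. Replace every $\dagger$ by $x_*$.
\item If round $j$ begins and is not completed, the whole path before that round lies outside $R_j$. Condition on the path up to the beginning of the round and on its not being completed. The future is then a homogeneous chain on $R_j\cup\{\dagger\}$, namely the Doob transform of $Y$ by the probability of reaching $\dagger$ before $I\setminus R_j$. In its transition matrix, turn each jump $i\to\dagger$ into a loop $i\to i$. This gives a chain on $R_j$, which we couple to agree with the path until absorption. Let $W$ be the initial word followed by this chain.
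\end{itemize}
The law of $W$ is a mixture of elementary laws. Since $r\geq n$, none of $X_1,\ldots,X_n$ is $\dagger$. So $W$ and $X$ have the same first $n$ terms unless $\zeta\leq n$, or the coupling fails, or $F$ occurs. Now \eqref{eq: upper} follows from Propositions \ref{prop: sym}, \ref{prop: robust} and \ref{prop: cut}, since $u_*/b_0\leq dn/(\theta^3r)$.

For the last assertion take $1/\lambda=2+\log d$ and $\theta=(n/r)^{1/(5+\log d)}$. If $\theta>1/32$ there is nothing to prove. Otherwise the second term of \eqref{eq: upper} is $\theta\,d^\lambda\exp\{5\lambda e^{-2}\}\leq4\theta$.
\end{proof}

\section{\large Sequences far from $\infty$--extendibility}\label{sec: lower}

In this section limits are taken along arbitrary sequences of triples $(d,n,r)$, and
\[
L=\log\frac{r}{nd},\qquad D=\min\{d,\sqrt n\,\}.
\]

\begin{thm}\label{thm: lower}
Suppose $d\to\infty$, $1\leq L=o(D)$ and $n\geq d\sqrt L\,\log^3d$. Then
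\[
\delta_d(n,r)\geq\exp\left\{-(1+o(1))\,\frac{L}{\log(D/L)}-o(1)\right\}.
\]
\end{thm}

\subsection{\textmd{The construction}}

Choose an integer $\ell\in[D/4,D/2]$ such that $s=(d-1-\ell)/2$ is an integer. For large $d$ we have $d/5\leq s\leq d/2$. Write $I$ as the disjoint union of $\{0,1,\ldots,\ell\}$ and of two sets $A$ and $B$ with $s$ elements each. Put
\begin{gather*}
\omega=\log d,\qquad k=\lceil d\,\omega\sqrt L\,\rceil,\qquad L'=L+\log(\omega^4\sqrt L),\\
\beta=\frac{L'}{\ell},\qquad \rho=e^{-\beta},\qquad p_0=\frac1{\beta k\omega},\qquad q_\ell=\frac{\omega}{\beta n}.
\end{gather*}
The hypotheses imply $D\geq\sqrt d$ and $L'\to\infty$. They also imply that $\beta$, $p_0$ and $q_\ell$ tend to zero, and that
\begin{equation}\label{eq: sizes}
k\omega=o(s^2),\qquad k\omega=o(n),\qquad \ell/\beta=\ell^2/L'=o(n).
\end{equation}

Let $Z$ be the following birth and death chain on $\{0,\ldots,\ell\}$, started at 0. At an interior state it moves up with probability $p=1/(1+\rho)$ and down with probability $q=\rho/(1+\rho)$. At 0 it moves up with probability $p_0$, at $\ell$ it moves down with probability $q_\ell$, and otherwise at these two states it makes a loop. The next proposition is proved in Appendix C.

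\begin{prop}\label{prop: birth}
\textbf{a$)$} There are a stopping time $\tau$ and an event $G$, determined by $Z_1,\ldots,Z_\tau$, with
\[
P(G)\geq\exp\left\{-(1+o(1))\,\frac{L}{\log(D/L)}-o(1)\right\}
\]
and with the following properties. On $G$ we have $3\tau\leq n$, the path up to $\tau$ crosses every edge $\{x,x+1\}$ in both directions, and it makes between $k$ and $s^2/2$ loops at $0$.\\
\textbf{b$)$} Uniformly in the starting state, the mean number of loops at $0$ in $r$ steps of $Z$ is $o(s^2)$.
\end{prop}

Independently of $Z$, list the $s^2$ pairs of $A\times B$ in a uniformly random order $(a_1,b_1),(a_2,b_2),\ldots$. Obtain $X$ from $Z$ by replacing the $j$--th loop at 0 with the cycle $0,a_j,b_j,0$. If a loop at 0 occurs after the list is exhausted, send $X$ to $\dagger$ for ever. Let $\mu$ be the law of $(X_1,\ldots,X_r)$ given $X_r\neq\dagger$.

\begin{prop}\label{prop: ME}
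The law $\mu$ is ME.
\end{prop}
\begin{proof}
Take a word in $I^r$ with $j$ transitions from $A$ to $B$. Its probability under $X$ is zero unless it starts at 0, uses only transitions allowed by the construction, and repeats no transition from $A$ to $B$.

If these conditions hold, the probability is a product. Each transition within $\{0,\ldots,\ell\}$ contributes its probability under $Z$, and each transition from 0 to $A$ contributes $1-p_0$. The last factor is $1/(s^2)_j$ if $x_r\notin A$. If $x_r\in A$ it is $\big(s-\sum_{b\in B}n_{x_r,b}\big)/(s^2)_{j+1}$, read as zero when $j=s^2$. The conditions and the factors depend only on the class of the word, and the conditioning multiplies all these probabilities by one constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: lower}]
Let $E\subseteq I^n$ be the set of the words starting at 0 such that
\begin{itemize}
\item the directed graph of their transitions is strongly connected on the whole of $I$;
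\item they contain at least $k$ blocks of the form $0,a,b,0$ with $(a,b)\in A\times B$, and the first $k$ of these are distinct.
\end{itemize}
The first $k$ pairs of the list cover $A\cup B$, except with probability at most $2s(1-1/s)^k\leq1/d$. Given $G$, we have $X_r\neq\dagger$ with probability $1-o(1)$, by Proposition \ref{prop: birth} b) and the strong Markov property at $\tau$. When $G$ and these two events occur, $(X_1,\ldots,X_n)\in E$. So the law $\mu_n$ of the first $n$ terms of $\mu$, which lies in $\Gamma_r^{(n)}$, satisfies
\[
\mu_n(E)\geq(1-o(1))\,P(G).
\]

Now let $\nu\in\Gamma_\infty^{(n)}$, and decompose it by Theorem \ref{thm: infinite}. An elementary sequence with $R\neq I$ never leaves $R$, so it gives probability zero to $E$. There remain the Markov chains started at 0. For such a chain let $\pi(a,b)$ be the probability that a block of the above form occurs and that the first one is $0,a,b,0$. By the strong Markov property, the probability that the first $k$ blocks exist and are distinct is $k!$ times the $k$--th elementary symmetric function of the $s^2$ numbers $\pi(a,b)$. Their sum is at most 1, so Maclaurin's inequality gives
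\[
\nu(E)\leq\frac{(s^2)_k}{s^{2k}}\leq\exp\left\{-\frac{k(k-1)}{2s^2}\right\}\leq\exp\{-L\log^2d\}=o\big(P(G)\big).
\]
Hence $\|\mu_n-\nu\|\geq(1-o(1))P(G)$, uniformly in $\nu$.
\end{proof}

\subsection{\textmd{The limit profile}}

\begin{thm}\label{thm: profile}
\textbf{a$)$} If $d\to\infty$, $n\geq d^2$ and $1\leq L=o(d)$, then \eqref{eq: main} holds.\\
\textbf{b$)$} For each fixed $c\geq0$, uniformly in $n\geq d^2$,
\[
\lim_{d\to\infty}\delta_d\big(n,\lceil nd^{\,c}\rceil\big)=\min\{1,e^{1-c}\}.
\]
For each fixed $\varepsilon\in(0,1)$, the least $r$ with $\delta_d(n,r)\leq\varepsilon$ is $n\,d^{\,1+\log(1/\varepsilon)+o(1)}$ as $d\to\infty$, uniformly in $n\geq d^2$.\\
\textbf{c$)$} Put $\delta(n,r)=\sup_d\delta_d(n,r)$. For each fixed $c\geq2$,
\[
e^{-2(c-2)}\leq\liminf_{n\to\infty}\delta\big(n,\lceil n^c\rceil\big)\leq\limsup_{n\to\infty}\delta\big(n,\lceil n^c\rceil\big)\leq e^{-(c-2)} .
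\]
Hence, as $n\to\infty$, $\delta(n,r)\to0$ if, and only if, $\log r/\log n\to\infty$.
\end{thm}
\begin{proof}
a) The lower bound is Theorem \ref{thm: lower} with $D=d$. For the upper bound put $K=\log(d/L)$, which tends to infinity. In \eqref{eq: upper} take $1/\lambda=K+\log K$ and $\theta=e^{-L/K}/K$. The first term is $o(e^{-L/K})$. The logarithm of the second is
\[
-\lambda L+3\lambda\left(\frac LK+\log K\right)+5\lambda\frac LK=-(1+o(1))\frac LK+o(1).
\]

b) For $c>1$ we have $L/\log(d/L)\to c-1$, and a) applies. The case $c\leq1$ and the statement about $\varepsilon$ follow by monotonicity in $r$.

c) By \eqref{eq: spare} we need only consider $d\leq n$. Then \eqref{eq: upper} with $\lambda=\theta=1/\log n$ gives the upper bound. For the lower bound with $c>2$, apply Theorem \ref{thm: lower} with $d=\lfloor n/\log^4n\rfloor$. Here $D=\sqrt n$ for large $n$ and $L\sim(c-2)\log n$, so its hypotheses hold and $L/\log(D/L)\to2(c-2)$. The case $c=2$ and the last assertion follow by monotonicity.
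\end{proof}

\section{\large Concluding remarks}

Membership of $\Gamma_r^{(n)}$ can be decided by a linear program, as in \cite{DiCecco}. Theorem \ref{thm: profile} says how large $r$ must be, for many states and $n\geq d^2$, before a positive answer guarantees that the law is within $\varepsilon$ of an $\infty$--extendible one. Under exchangeability $r\geq nd/\varepsilon$ is enough. Under Markov exchangeability the accuracy enters the exponent of $d$.

Two points are not settled here. For a fixed number of states, and in particular for binary sequences, Theorem \ref{thm: upper} applies but we do not claim that its exponent is optimal. For $n$ much smaller than $d^2$ our two bounds differ, and this causes the factor 2 between the exponents in Theorem \ref{thm: profile} c). The difference arises because the chain $Z$ needs about $\ell^2/L'$ steps to cross its $\ell$ edges.

\section*{\large Appendix A. Proof of Proposition \ref{prop: compare}}

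\emph{The number of colours.} Fix $i\in U$. Let $J$ be the set of the colours in urn $i$ and $s_i=|J|$. We first show that
\begin{equation}\label{eq: colours}
s_i\,g(i,i)\leq2 .
\end{equation}
Put $y=s_ig(i,i)$, and write $g(J,i)$, $g(i,J)$, $g(J,J)$ for sums over $J$. The ratio $g(j,i)/g(i,i)$ is the probability of hitting $i$ from $j$ before leaving $U$, so it is at most 1. Since $\Delta g(\cdot,i)$ equals 1 at $i$,
\[
y-g(J,i)=\sum_{j\in J}\big(g(i,i)-g(j,i)\big)\leq\sum_{j\in J}n_{i,j}\big(g(i,i)-\alpha g(j,i)\big)=1 .
\]
By the strong Markov property the function $w=v-v(i)\,g(\cdot,i)/g(i,i)$ is nonnegative. It vanishes at $i$, so
\[
\alpha\sum_{j\in J}n_{i,j}w(j)=-\Delta w(i)=\frac{v(i)}{g(i,i)}-1 .
\]
As $\alpha\geq1/2$, we obtain
\[
g(J,J)\leq\sum_{j\in J}v(j)\leq s_iv(i)+\sum_{j\in J}w(j)\leq\frac{(y+2)\,v(i)}{g(i,i)} .
\]
By \eqref{eq: sums} and $2f(i)f(j)\leq f(i)^2+f(j)^2$ we have $f^T\Delta f\geq0$ for all $f$. Taking $f=g\phi$ shows that $\phi^Tg\phi\geq0$ for all $\phi$. The Cauchy--Schwarz inequality for the symmetric part of $g$ now gives
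\[
g(J,i)^2\leq\big(g(J,i)+g(i,J)\big)^2\leq4\,g(i,i)\,g(J,J)\leq\frac{y+2}{4}.
\]
If $y>2$ this contradicts $g(J,i)\geq y-1$. So \eqref{eq: colours} holds.

\medskip
\emph{The likelihood ratio.} Before each step, send $X$ to $\dagger$ with probability $1-\alpha$, independently. This changes its first $n$ terms with probability at most $\theta$. Regard $Y$ as killed in the same way, and otherwise drawing with replacement. By convexity we may condition on the reserved colours $e(\cdot)$ of Theorem \ref{thm: urns}.

Stop both processes at the first time $\tau$ at which they are outside $U$, or have visited some $i\in U$ more than $m_i/2$ times. This time is bounded. By Markov's inequality,
\[
P(Y_\tau\neq\dagger)\leq P(Y\mbox{ visits }I\setminus U)+2v(x).
\]
Two stopped paths that agree and end at $\dagger$ agree for ever. So it remains to bound the distance between the stopped histories of killings and draws by $8\sqrt{v(x)}$.

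We use a simple form of the Hellinger process method of \cite{KLS}. Expectations refer to $Y$. Let $\Lambda_t$ be the likelihood ratio of the history of $X$ to that of $Y$ up to time $t$. Write $\Lambda_{t+1}=\Lambda_t(1+\xi_t)$, with $\xi_t=0$ if $\Lambda_t=0$. Given the past, $\xi_t$ has mean zero. The function $\psi(z)=(z-1)^2/(z+1)$ satisfies, for $z\geq0$ and $z'=z(1+\xi)\geq0$,
\[
\psi(z')-\psi(z)-\psi'(z)(z'-z)=\frac{4(z'-z)^2}{(1+z)^2(1+z')}\leq4\xi^2 .
\]
So $E[\psi(\Lambda_\tau)]\leq4V$, where $V=E\big[\sum_{t<\tau}\xi_t^2\big]$. By the Cauchy--Schwarz inequality the distance is
\[
\tfrac12E|\Lambda_\tau-1|\leq\tfrac12\sqrt{2E[\psi(\Lambda_\tau)]}\leq\sqrt{2V}.
\]
It suffices to prove $V\leq32\,v(x)$.

\medskip
\emph{The contribution of one urn.} Fix $i\in U$. Write $m=m_i$, $p_j=n_{i,j}/m$ and $|z|^2=\sum_{j\in J}z_j^2/p_j$. Consider the $(k+1)$--th visit to $i$, and let the vector $K$ count the colours of the $k$ earlier draws from this urn. If this visit precedes $\tau$, then $m-k-1\geq m/2$. The next draw of $X$ has law $(mp-K-\mathbf 1_{e(i)})/(m-k-1)$. So the conditional mean of $\xi_t^2$ is at most
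\begin{equation}\label{eq: chi}
\frac{\big|(K-kp)+(\mathbf 1_{e(i)}-p)\big|^2}{(m-k-1)^2}\leq\frac8{m^2}\big(|K-kp|^2+m\big),
\end{equation}
because $|\mathbf 1_{e(i)}-p|^2=1/p_{e(i)}-1\leq m$.

We sum the right hand side over all the visits of $Y$ to $i$ before it leaves $U$. The $(k+1)$--th visit occurs with probability $\eta\gamma^k$. Here $\eta=g(x,i)/g(i,i)$, and the return probability $\gamma$ satisfies $1/(1-\gamma)=m\,g(i,i)$. Given that this visit occurs, the $k$ earlier colours are i.i.d.\ with a law $\hat p$ such that $\hat p_j\leq p_j/\gamma$. So for $k\geq1$ the conditional mean of $|K-kp|^2$ is at most
\[
k\sum_{j\in J}\frac{\hat p_j}{p_j}+k^2|\hat p-p|^2\leq\frac{ks_i+k^2(1-\gamma)}{\gamma}.
\]
If $\gamma=0$ there are no such terms. In any case the sum of the terms $|K-kp|^2$ has mean at most
\[
\eta\sum_{k\geq1}\gamma^{k-1}\big(ks_i+k^2(1-\gamma)\big)\leq\frac{\eta\,(s_i+2)}{(1-\gamma)^2}=m^2g(x,i)\,g(i,i)\,(s_i+2).
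\]
By \eqref{eq: colours} and $g(i,i)\leq v(i)\leq1/16$, this is at most $3m^2g(x,i)$. The sum of the terms $m$ in \eqref{eq: chi} has mean $m^2g(x,i)$. So urn $i$ contributes at most $32\,g(x,i)$ to $V$, and summing over $i$ completes the proof. \hfill$\Box$

\section*{\large Appendix B. Proof of Proposition \ref{prop: robust}}

Condition on the reserved colours. Give a ball of colour $j$ in urn $i$ the value $u(i)-\alpha u(j)$, which is at most $\theta$. By \eqref{eq: Delta}, $\Delta_tu(i)$ is the total value left in urn $i$ at time $t$. Write $u_t=u(X_t)$. Let $\xi_t=u_t-\alpha u_{t+1}$ be the value of the ball drawn at time $t$, and let $a_t$ be its conditional mean given the past. All the sums over $t$ below run over $1\leq t<\min\{\zeta,n\}$.

For these $t$ we have $a_t\geq0$. Indeed, if $X_t\notin U$, all the values in the urn are nonnegative. If $X_t\in U$, the urn has total value at least $1/2>\theta$. So it contains unreserved balls, their total value is positive, and the draw is uniform among them.

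By telescoping, $\sum\xi_t\leq\theta+n(1-\alpha)\theta\leq2\theta$. Hence $E\big[\sum a_t\big]\leq2\theta$. The identity $\xi_t^2=\alpha^2u_{t+1}^2-u_t^2+2u_t\xi_t$ then gives
\[
E\Big[\sum\xi_t^2\Big]\leq\theta^2+2\theta\,E\Big[\sum a_t\Big]\leq5\theta^2 .
\]
Put $M_i=\sum\mathbf 1(X_t=i)(\xi_t-a_t)$. By the orthogonality of martingale increments, $E\big[\sum_iM_i^2\big]\leq5\theta^2$.

Each urn of $U$ starts with total value at least 1. So, if $\zeta\leq n$, a value greater than $1/2$ has been drawn from one of them before $\zeta$. Then $\sum a_t>1/4$ or $\max_iM_i>1/4$. By Markov's inequality, $P(\zeta\leq n)\leq8\theta+80\theta^2\leq11\theta$. \hfill$\Box$

\section*{\large Appendix C. Proof of Proposition \ref{prop: birth}}

We use $1-\rho\sim\beta$ and $\rho^\ell=e^{-L'}\to0$. Call a \emph{passage from $x$} the path of $Z$ from $x$ until it hits $x+1$. During it, the mean number of steps $y\to y+1$ is $\rho^{x-y}$ for $0\leq y\leq x$. Indeed, this number is 1 for $y=x$. For $1\leq y\leq x$, the steps $y-1\to y$ are as many as the steps $y\to y-1$, whose mean number is $\rho$ times that of the steps $y\to y+1$. Consequently a passage from $x$ has on average $O(1/\beta)$ steps that are not loops, and at most $\rho^x/p_0$ loops at 0. Note that
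\begin{equation}\label{eq: loops}
\sum_{x\geq0}\frac{\rho^x}{p_0}=O(k\omega).
\end{equation}

\emph{Proof of b).} By \eqref{eq: loops}, from any state the mean number of loops at 0 before hitting $\ell$ is $O(k\omega)$. In $r$ steps the mean number of steps $\ell\to\ell-1$ is at most $rq_\ell$. After each of them the chain reaches 0 before $\ell$ with probability
\[
\frac{\rho^{\ell-1}(1-\rho)}{1-\rho^\ell}=O(\beta e^{-L'}).
\]
By the strong Markov property the mean number of loops at 0 is therefore
\[
O\big(k\omega\,(1+rq_\ell\,\beta e^{-L'})\big)=O\big(k\omega+d^2/\omega\big)=o(s^2).
\]

\emph{Proof of a).} Put $M_0=0$ and divide the path into stages $j=1,2,\ldots$. Stage $j$ starts at $M_{j-1}$ with a passage to $M_{j-1}+1$. A \emph{descent} follows, which lasts until the chain is back at $M_{j-1}$. Let $M_j$ be the highest state visited in the descent. If $M_j<\ell$, the stage continues until the chain hits $M_j$. If $M_j=\ell$, we stop at the end of the descent, call this time $\tau$, and put $T=j$. We have $T\leq\ell$. The $j$--th descent crosses downwards all the edges between $M_j$ and $M_{j-1}$. So by time $\tau$ every edge has been crossed in both directions.

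Let $K$ be the number of loops at 0 up to $\tau$, and let
\[
G=\{3\tau\leq n,\ k\leq K\leq s^2/2\}.
\]
Define a law $Q$ for the path up to $\tau$ by exchanging $p$ and $q$, at the interior states, during the descents. Suppose a descent has $a$ steps up and $a+1$ steps down, of which $b$ start at $\ell$. It contributes the factor $\rho^{-a}\rho^{a+1-b}\geq\rho$ to $dP/dQ$. By Jensen's inequality,
\begin{equation}\label{eq: Jensen}
P(G)\geq E_Q\big[\rho^T\mathbf 1_G\big]\geq Q(G)\exp\big\{-\beta E_Q[T]/Q(G)\big\}.
\end{equation}

We first show that $Q(G)\to1$. Outside the descents the path consists of passages, at most two from each $x$, and these have the same law as under $P$. There are no loops at 0 in a descent. So $E_Q[K]=O(k\omega)$ by \eqref{eq: loops}. In a descent, a step that is not a loop has conditional mean at most $-(p-q)$. So a descent has on average at most $1/(p-q)=O(1/\beta)$ such steps. Loops at $\ell$ occur only in the last descent. After each step $\ell\to\ell-1$, that descent ends before a return to $\ell$ with probability at least $1-\rho$. So the mean number of loops at $\ell$ is at most $1/(q_\ell(1-\rho))=O(n/\omega)$. By \eqref{eq: sizes},
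\[
E_Q[K]=o(s^2),\qquad E_Q[\tau]=O\big(\ell/\beta+k\omega+n/\omega\big)=o(n).
\]

Under $Q$ the probability of a step up at an interior state is at most $p$, so $\rho^{Z_t}$ is a submartingale there. Hence, after any step $0\to1$, the conditional probability of reaching $\ell$ before 0 is at most $(1-\rho)/(1-\rho^\ell)=O(\beta)$. The mean number of steps $0\to1$ before the $k$--th loop at 0 is at most $kp_0/(1-p_0)$. Since $\ell$ is reached before $\tau$, we get $Q(K<k)=O(kp_0\beta)=O(1/\omega)$. Thus $Q(G)\to1$.

It remains to bound $E_Q[T]$. By the gambler's ruin formula, under $Q$ the sequence $M_j$ has the law of the partial sums, capped at $\ell$, of i.i.d.\ positive integer variables $H_j$ with
\[
Q(H_1\geq i)=\frac{\rho^{i-1}(1-\rho)}{1-\rho^i}\geq\frac{\rho^{i-1}}{i}\geq\frac1i-\beta,\qquad i\geq1 .
\]
So $\min\{H_1,\lfloor1/\beta\rfloor\}$ has mean at least $\log(1/\beta)-1$. Truncating the $H_j$ can only increase $T$. Wald's identity for the truncated variables gives
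\[
\beta E_Q[T]\leq\frac{\beta(\ell+1/\beta)}{\log(1/\beta)-1}=\frac{L'+1}{\log(\ell/L')-1}.
\]
If $L>\log d$, then $L'+1\sim L$ and the denominator is $\log(D/L)+O(1)$. If $L\leq\log d$, then $L'+1=L+O(\log\log d)$, while the denominator and $\log(D/L)$ are both asymptotic to $\log D\geq\frac12\log d$. In both cases
\[
\beta E_Q[T]\leq(1+o(1))\,\frac{L}{\log(D/L)}+o(1),
\]
and a) follows from \eqref{eq: Jensen}. \hfill$\Box$

\end{document}
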